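\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Tight Covariance Bounds over $f$-Divergence Neighborhoods:\\ Global Algorithms and Sharp Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The worst-case variance of one observable over an $f$-divergence neighborhood is the value of a convex program in three variables. The corresponding bound on a covariance matrix, valid for all linear combinations of $d$ observables at once, requires maximizing a convex function. We study this problem for an arbitrary empirical baseline with $n$ scenarios. For the relative entropy we compute the sharp constant in the covariance--entropy inequality to relative accuracy $\eps$ in time $n^{O(\log\log(n/\eps))}$ times a polynomial in the input length, in every dimension. Under the exponential time hypothesis the order of this exponent is optimal at $\eps=1/n$. Both results also hold for the subgaussian norm of a data set, and for the worst case over a relative entropy neighborhood whose Lagrange multiplier is not small. At fixed accuracy we obtain a dichotomy for $\alpha$-divergence neighborhoods: there is a polynomial-time approximation scheme when $\alpha\leq1$ and, under the same hypothesis, no polynomial-time constant-factor approximation when $\alpha>1$.
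\end{abstract}

\section{Introduction}

Distributionally robust optimization (DRO) and uncertainty quantification (UQ) both call for the worst case of a quantity of interest over a neighborhood $\{Q:D_f(Q,P)\leq\eta\}$ of a baseline model $P$. For expected values this is a convex problem in two variables \cite{AJ,BT}. Birrell \cite{Birrell} proved that the variance costs only one more variable. For the relative entropy, $R(Q\|P)$, and a scalar observable $\psi$, his formula simplifies to
\begin{align}\label{eq:scalar}
\sup_{Q:R(Q\|P)\leq\eta}\Var_Q[\psi]=\inf_{\lambda>0,\,c\in\mathbb{R}}\left\{\lambda\eta+\lambda\log E_P\big[e^{(\psi-c)^2/\lambda}\big]\right\}\,.
\end{align}

One is rarely interested in a single observable. Given $\phi=(\phi_1,\dots,\phi_d)$, for instance a vector of asset returns, one would like a variance bound that holds for every combination $x\cdot\phi$, together with the combination and the model for which it is tight. This is the problem
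\begin{flalign}\label{eq:V}
\text{{\bf (COV)}}&\hspace{2.5cm} V_f\equiv\sup_{Q:D_f(Q,P)\leq\eta}\|\Cov_Q[\phi]\|\,,&
\end{flalign}
where $\|\cdot\|$ is the operator norm. We write $V$ for $V_f$ in the case of the relative entropy. When the distance to the true model is unknown one wants instead an inequality that holds for all $Q$. The least $K$ such that $\Cov_Q[\phi]\preceq K(\eta+R(Q\|P))I$ for all $Q$ is
\begin{flalign}\label{eq:K}
\text{{\bf (COV-UQ)}}&\hspace{2cm} K\equiv\sup_{Q}\frac{\|\Cov_Q[\phi]\|}{\eta+R(Q\|P)}\,.&
\end{flalign}
A linear change of variables replaces $I$ by any positive definite matrix. With the choice $\Cov_P[\phi]$, the number $V_f$ is the largest factor by which model error can inflate a variance. It then bounds, for every feasible set of decisions $x$, the factor lost by minimizing the nominal variance in place of the robust one.

The duality methods of \cite{Birrell}, and later work on variances and other nonlinear objectives \cite{Hu,KSW,SE}, reach a global optimum through concavity in $Q$. The objective in \eqref{eq:V} is not concave. Eliminating $Q$ by \eqref{eq:scalar} leaves a convex function of $x$ to be \emph{maximized} over a sphere. The closest earlier results concern problems of that kind. For the $\chi^2$-divergence and symmetric data, $V_f$ is comparable to a squared $2\to4$ operator norm, which is hard to approximate within any constant factor \cite{BBHKSZ}; see \cite{BH,HT} for algorithms. For the relative entropy the relevant quantity is the subgaussian norm. The sum-of-squares certificates of \cite{DHPT} determine it within a constant factor, using semidefinite programs of size $d^{O(\log n)}$ when $P$ is uniform on $n$ points. We know of no earlier polynomial-time approximation scheme for \eqref{eq:V} or \eqref{eq:K}, and of no subexponential algorithm for either at inverse polynomial accuracy.

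We show that these problems behave as though the dimension were $\log n$, whatever the data. Up to a polynomial factor in the input length,
\begin{align}\label{eq:preview}
\text{computing $K$ to relative accuracy $1/n$ takes time }\ n^{\Theta(\log\log n)}\,,
\end{align}
where the lower bound assumes the exponential time hypothesis. Any fixed accuracy is attained in polynomial time, and accuracy $2^{-n}$ in time $n^{O(\log n)}$. The same statements hold for $V$ under a nondegeneracy condition; see Theorem \ref{thm:main}. Theorems \ref{thm:ptas} and \ref{thm:alpha} treat other divergences. They show that within the $\alpha$-family the relative entropy is exactly the boundary of tractability.

\subsection{A Formal Argument}

Rescale so that $K=1$. A model that is uniform on two scenarios has relative entropy less than $\log n$, so the data have squared diameter $O(\log n)$. Let $k(x)$ be the scalar version of \eqref{eq:K} for the observable $x\cdot\phi$, and let $x_*$ maximize $k$ on the unit sphere. Differentiating the dual formula twice bounds $\nabla^2k(x_*)$ by a weighted second moment matrix of the centered data, and so
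\begin{align}
\tr\nabla^2k(x_*)=O(\log n)\,.
\end{align}
This Hessian is positive semidefinite. Hence it can compete with the curvature of the sphere in only $O(\log n)$ directions, and in all other directions the problem is locally concave. An analytic function of $O(\log n)$ variables can be replaced, to accuracy $1/n$, by a polynomial of degree $(\log n)^{O(1)}$. Such a polynomial can be maximized in time $(\log n)^{O(\log n)}$, in agreement with \eqref{eq:preview}.

What this argument lacks is a way to find $x_*$. The exceptional directions change from point to point, and the Hessian is stable only in a very small ball. The main step of the proof is Lemma \ref{lem:halve}: from \emph{any} starting point, a Gaussian perturbation followed by one power iteration with the worst-case covariance matrix halves the distance to $x_*$, with a probability that does not depend on $d$.

Several of the other ingredients are borrowed. Maximizing out the concave directions is a Lyapunov--Schmidt reduction, used for quadratic programs in \cite{Vavasis}. Dimension reduction, polynomial approximation and real algebraic geometry were combined in \cite{LLM} to find modes of kernel density estimates. Packing logarithmically many Boolean variables into one coordinate is the device behind the lower bounds in \cite{LMS}. The proof of Theorem \ref{thm:ptas} is Maurey's sampling argument \cite{Pisier} with a change of measure. The proof of Theorem \ref{thm:alpha} adapts \cite{BBHKSZ}, from which the case $\alpha=2$ essentially follows.

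\subsection{Background and Conventions}

Throughout, $\Omega=\{1,\dots,n\}$ with $n\geq3$, $P$ is uniform on $\Omega$, and $\phi:\Omega\to\mathbb{Q}^d$ is not constant. The input is the table of values of $\phi$, and $\mathsf{s}$ is its bit length. We let $\Delta=\max_{i,j}|\phi(i)-\phi(j)|$. For convex $f:(0,\infty)\to\mathbb{R}$ with $f(1)=0$, extended to $0$ by its limit, $D_f(Q,P)=E_P[f(dQ/dP)]$. Adding a multiple of $t-1$ to $f$ does not change $D_f$, so one may assume $f\geq0$. The $\alpha$-divergences correspond to $f_\alpha(t)=(t^\alpha-1)/(\alpha(\alpha-1))$ for $\alpha>0$, with the relative entropy at $\alpha=1$.

The radius $\eta>0$ is a fixed, efficiently computable number, and constants may depend on it. We will use the comparisons
\begin{align}\label{eq:compare}
\eta K\leq V\leq2\eta K\,,\qquad \Delta^2\leq4K(\eta+\log n)\,.
\end{align}
For the first inequality, note that if $R=R(Q\|P)>\eta$ then $(\eta/R)Q+(1-\eta/R)P$ lies in the neighborhood and has covariance at least $(\eta/R)\Cov_Q[\phi]$. The second is immediate, and the third follows by taking $Q$ uniform on two points.

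Algorithms are randomized and succeed with probability at least $2/3$. We describe them with real numbers and Gaussian samples. The estimates leave room for rounding, and a number of bits polynomial in the stated running time suffices. By ETH we mean the randomized exponential time hypothesis: 3-SAT with $N$ variables cannot be decided in randomized time $2^{o(N)}$. Equivalently, $N$ may count clauses \cite{IPZ}.

\section{Tight Covariance Bounds}

Our main result is the following pair of matching bounds.

\begin{theorem}\label{thm:main}
Suppose that one of the following holds:
\begin{enumerate}[label=\roman*.]
\item $T=K$.
\item $T=V$, $\kappa>0$ is fixed, and for some unit vector $x_*$ whose worst-case variance equals $V$, the infimum in \eqref{eq:scalar} for $\psi=x_*\cdot\phi$ is attained at some $\lambda_*\geq\kappa V$.
\end{enumerate}
Then
\begin{enumerate}
\item For $\eps\in(0,1/2]$, a feasible model $Q$ with objective value at least $(1-\eps)T$ can be found in time
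\begin{align}\label{eq:time}
n^{C\log\min\{2/\eps,\ \log(n/\eps)\}}\poly(\mathsf{s})\,,
\end{align}
where $C$ depends only on $\eta$ and, in case (ii), on $\kappa$.
\item Under ETH, $T$ cannot be computed to relative accuracy $1/n$ in time $n^{o(\log\log n)}\poly(\mathsf{s})$. This holds even when $d=O(\log n)$ and the law of $\phi$ is symmetric. In case (ii) it holds for every $\kappa\leq\kappa_0(\eta)$, where $\kappa_0(\eta)>0$.
\end{enumerate}
\end{theorem}

\begin{remark}
Case (i) assumes nothing about the data. In case (ii), $\lambda_*$ is the rate at which the worst-case variance of $x_*\cdot\phi$ grows with the radius, so the hypothesis says that this bound has not saturated. Without that hypothesis we prove only the fixed-accuracy result of Theorem \ref{thm:ptas}.
\end{remark}

We record one consequence and the results for other divergences, and then turn to the proofs.

\subsection{Tight Covariance Bounds: The Subgaussian Norm}

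The subgaussian norm of the data is
\begin{align}
\|\phi\|_{\psi_2}=\sup_{|x|=1}\inf\left\{t>0:E_P\big[e^{(x\cdot\phi)^2/t^2}\big]\leq2\right\}\,.
\end{align}
It is unchanged if the points $-\phi(i)$ are appended. For symmetric data, Lemma \ref{lem:gibbs} below shows that $\|\phi\|_{\psi_2}^2=K$ when $\eta=\log2$.

\begin{corollary}
The subgaussian norm of $n$ points in $\mathbb{R}^d$ can be computed to relative accuracy $\eps$ in time \eqref{eq:time}. Under ETH, inverse polynomial accuracy cannot be attained in time $n^{o(\log\log n)}\poly(\mathsf{s})$.
\end{corollary}

\subsection{Tight Covariance Bounds: General $f$-Divergences}

At fixed accuracy it is enough that $f$ grow no faster than $t\log t$, in the following sense.

\begin{theorem}\label{thm:ptas}
Suppose:
\begin{enumerate}[label=\roman*.]
\item $f:(0,\infty)\to[0,\infty)$ is convex, $f(1)=0$, and $f$ can be evaluated in polynomial time.
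\item For some constant $C_f$, the function $\chi(t)\equiv(t+f(t))/(t\log t)$ satisfies $\chi(t')\leq C_f\chi(t)$ whenever $t'\geq t\geq2$.
\end{enumerate}
Then for every $\phi$ and every $\eps\in(0,1/2]$ one can compute $V_f$ to relative accuracy $\eps$ in time $n^{C/\eps}\poly(\mathsf{s})$, where $C$ depends only on $f$ and $\eta$.
\end{theorem}

Assumption (ii) holds for the relative entropy. It also holds whenever $f(t)=O(t)$, which covers total variation, the reverse relative entropy, and all $\alpha\in(0,1)$.

\subsection{Tight Covariance Bounds: $\alpha$-Divergences}

The remaining members of the $\alpha$-family behave very differently.

\begin{theorem}\label{thm:alpha}
Let $\alpha>1$ and assume ETH. Then $V_{f_\alpha}$ cannot be approximated within any constant factor in polynomial time.
\end{theorem}

Thus, under ETH, \eqref{eq:V} has a polynomial-time approximation scheme for the $\alpha$-divergence if and only if $\alpha\leq1$. We do not classify divergences of intermediate growth, such as $t\log^2t$.

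\section{Proof of Theorem \ref{thm:main}}

We begin with the penalized form of \eqref{eq:scalar}, which is elementary on a finite space. For $\lambda>0$ define
\begin{align}\label{eq:F}
F_\lambda(x)=\min_{c\in\mathbb{R}}\log E_P\big[e^{(x\cdot\phi-c)^2/\lambda}\big]\,.
\end{align}

\begin{lemma}\label{lem:gibbs}
We have $F_\lambda(x)=\max_Q\{\lambda^{-1}\Var_Q[x\cdot\phi]-R(Q\|P)\}$. Let $dQ_c\propto e^{(x\cdot\phi-c)^2/\lambda}dP$. Then $c$ is the minimizer in \eqref{eq:F} if and only if $E_{Q_c}[x\cdot\phi]=c$, and in that case $Q_c$ attains the maximum. If the law of $\phi$ is symmetric then $c=0$.
\end{lemma}

\begin{proof}
The objective in \eqref{eq:F} is strictly convex and coercive in $c$, and its derivative vanishes exactly when $E_{Q_c}[x\cdot\phi]=c$. It is even in the symmetric case. For any $Q$, the Gibbs variational principle gives
\begin{align}
\lambda^{-1}\Var_Q[x\cdot\phi]-R(Q\|P)\leq\lambda^{-1}E_Q[(x\cdot\phi-c)^2]-R(Q\|P)\leq\log E_P\big[e^{(x\cdot\phi-c)^2/\lambda}\big]\,.
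\end{align}
Both inequalities are equalities for the minimizing $c$ and $Q=Q_c$.
\end{proof}

\subsection{A General Maximization Theorem}

Part (1) will follow from a result on the largest eigenvalue of a family of matrices.

\begin{theorem}\label{thm:general}
Suppose:
\begin{enumerate}[label=\roman*.]
\item $\mathcal{A}$ is a compact set of positive semidefinite $d\times d$ matrices, $k(x)=\max_{A\in\mathcal{A}}x^TAx$, and $T=\max_{|x|=1}k(x)>0$ is attained at $x_*$.
\item $\ell\geq2$ is an integer, and whenever $0<\sigma^2\leq1/\ell$ and $h$ is a centered Gaussian vector with covariance at most $\sigma^2I$,
\begin{align}
\Pr\big(k(x_*+h)\leq(1+\ell\sigma^2)T\big)\geq\sigma^2\,.
\end{align}
\item For some $a\geq1$, $k$ extends holomorphically to the ball of radius $\ell^{-a}$ about $x_*$ in $\mathbb{C}^d$, with $|k|\leq2T$ there, and $\tr\nabla^2k(x_*)\leq\ell T$.
\item An oracle, given $x$ and $\delta>0$, returns $A\in\mathcal{A}$ with $x^TAx\geq(1-\delta)k(x)$.
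\end{enumerate}
Then, given $\ell$, $a$ and $\eps\in(0,1/2]$, one can find a unit vector $x$ and $A\in\mathcal{A}$ with $x^TAx\geq(1-\eps)T$. The running time, the number of oracle calls, and their precision in bits are at most
\begin{align}\label{eq:gentime}
\min\{2/\eps,\ \ell+\log(1/\eps)\}^{C\ell}\poly(d)\,,
\end{align}
where $C$ depends only on $a$.
\end{theorem}

For the analysis we normalize $T=1$, so that $0\preceq A\preceq I$ on $\mathcal{A}$. A matrix attaining $k(x_*)$ has $x_*$ as an eigenvector with eigenvalue $1$. Therefore
\begin{align}\label{eq:lower}
k(y)\geq(y\cdot x_*)^2\quad\text{for all }y\in\mathbb{R}^d\,.
\end{align}
The next lemma is the global part of the argument.

\begin{lemma}\label{lem:halve}
Assume (i), (ii) and (iv). Let $0<\rho\leq2$ and $|w-x_*|\leq\rho$, and set $\delta=(\rho/18)^2$, $\sigma^2=\delta/(4\ell)$. Draw $g\sim N(w,\sigma^2I)$, let $A$ be the oracle's answer to $(g,\delta)$, and set $w'=Ag/|Ag|$. Then
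\begin{align}
\Pr\big(|w'-x_*|\leq\rho/3\big)\geq4\sigma^4e^{-1296\ell}\,.
\end{align}
\end{lemma}

\begin{proof}
First suppose that $g$ is drawn from $N(x_*,\sigma^2I)$. Write $g=(1+t)(x_*+h)$ with $h\perp x_*$, and let $\mathcal{E}$ be the set of $g$ for which
\begin{align}
t\geq0\quad\text{and}\quad k(x_*+2h)\leq1+\delta\,.
\end{align}
Conditionally on any value $t\geq0$, the vector $2h$ is a centered Gaussian with covariance at most $4\sigma^2I$. By (ii), $\mathcal{E}$ has probability at least $2\sigma^2$.

On $\mathcal{E}$ the conclusion holds deterministically. Write $|y|_A^2=y^TAy$. Homogeneity and \eqref{eq:lower} give $|x_*+h|_A^2\geq1-\delta$, while $|x_*+2h|_A^2\leq1+\delta$. By the parallelogram law,
\begin{align}
(1-|x_*|_A^2)+2|h|_A^2=1+|x_*+2h|_A^2-2|x_*+h|_A^2\leq3\delta\,.
\end{align}
Both terms on the left are nonnegative. Since $(I-A)^2\preceq I-A$ and $A^2\preceq A$,
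\begin{align}
|A(x_*+h)-x_*|\leq|(I-A)x_*|+|Ah|\leq\sqrt{3\delta}+\sqrt{3\delta/2}\leq3\sqrt\delta\,.
\end{align}
Normalizing a vector at most doubles its distance to a unit vector, so $|w'-x_*|\leq6\sqrt\delta=\rho/3$.

Now return to the actual law of $g$. The density of $N(x_*,\sigma^2I)$ with respect to $N(w,\sigma^2I)$ has second moment $e^{|w-x_*|^2/\sigma^2}\leq e^{1296\ell}$. The Cauchy--Schwarz inequality gives $(2\sigma^2)^2\leq e^{1296\ell}\Pr(\mathcal{E})$.
\end{proof}

The local part is as follows.

\begin{lemma}\label{lem:local}
Assume (i), (iii) and (iv). There is $b=b(a)$ with the following property. Given a unit vector $w$ with $|w-x_*|\leq\ell^{-b}$, one can find a unit vector $x$ with $k(x)\geq1-\eps$ in time $(\ell+\log(1/\eps))^{O(\ell)}\poly(d)$.
\end{lemma}

\begin{proof}
Exponents written $O(1)$ depend only on $a$. Let $\rho=\ell^{-b}$, where $b$ will be chosen last. For $y\in w^\perp$ define
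\begin{align}
G(y)=\frac{k(w+y)}{1+y\cdot y}\,.
\end{align}
For real $y$ this is the value of $k$ at the unit vector in the direction $w+y$. Its maximum is $1$ and is attained at $y_*=x_*/(x_*\cdot w)-w$, where $|y_*|\leq2\rho$. By (iii), $G$ is holomorphic and bounded by $3$ on the complex ball $|y|<\ell^{-a}/2$. The Cauchy estimates (Appendix \ref{app:hol}) bound its derivatives of order at most three by $\ell^{O(1)}$ on the ball of half that radius, and likewise for $k$ near $x_*$.

\emph{Splitting the directions.} We have $\nabla^2G(0)=\nabla^2k(w)|_{w^\perp}-2k(w)I$. For large $b$ this is within $1/4$ of $\nabla^2k(x_*)|_{w^\perp}-2I$ in operator norm. The function $k$ is convex, so $\nabla^2k(x_*)|_{w^\perp}$ is positive semidefinite with trace at most $\ell$. Hence $\nabla^2G(0)$ has at most $2\ell$ eigenvalues above $-5/4$. By finite differences and an approximate eigendecomposition we can therefore compute an orthogonal splitting $w^\perp=E\oplus E'$ with
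\begin{align}
p\equiv\dim E\leq2\ell\,,\qquad\nabla^2G(0)|_{E'}\preceq-I\,.
\end{align}
There is $r_1=\ell^{-O(1)}$ such that $\nabla^2G(y)|_{E'}\preceq-I/2$ for all real $|y|\leq r_1$.

\emph{Eliminating $E'$.} Write $y=\xi+\zeta$ with $\xi\in E$, $\zeta\in E'$. Apply Lemma \ref{lem:ift} to the equation $\nabla_\zeta G(\xi+\zeta)=0$ at the critical point $y_*=\xi_*+\zeta_*$. We obtain $r_2=\ell^{-O(1)}$, with $r_2\leq r_1/4$, and a holomorphic solution $\zeta(\xi)$ on $|\xi-\xi_*|<r_2$ that satisfies $|\zeta(\xi)-\zeta_*|\leq r_1/4$. Thus $\Gamma(\xi)\equiv G(\xi+\zeta(\xi))$ is holomorphic and bounded by $3$ on this ball, and $\Gamma(\xi_*)=1$.

Choose $b$ so large that $8\rho\sqrt{2\ell}\leq r_2$. In orthonormal coordinates on $E$, the cube $\mathcal{C}=[-2\rho,2\rho]^p$ then contains $\xi_*$ and lies within distance $r_2/2$ of it. For $\xi\in\mathcal{C}$, concavity in $\zeta$ gives
\begin{align}\label{eq:inner}
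\Gamma(\xi)=\max_{\zeta\in E',\ |\zeta|\leq r_1/2}G(\xi+\zeta)\,.
\end{align}
The ellipsoid method \cite{GLS} solves \eqref{eq:inner} in time polynomial in $d$, $\ell$ and the number of bits required.

\emph{Maximizing $\Gamma$.} The Taylor polynomial of $\Gamma$ at $\xi_*$ of total degree $N$ has error at most $3\cdot2^{-N}$ on $\mathcal{C}$. Evaluate $\Gamma$ to accuracy $2^{-N}$ on the product grid with $N+1$ Chebyshev nodes in each coordinate, and let $\Pi$ be the interpolating polynomial. This interpolation reproduces the Taylor polynomial and has Lebesgue constant at most $(N+1)^p$. Hence
\begin{align}
\sup_{\mathcal{C}}|\Pi-\Gamma|\leq7(N+1)^p2^{-N}\leq\eps/4
\end{align}
for some $N=O(\ell^2+\log(1/\eps))$. By Theorem \ref{thm:renegar}, with bisection on the value and then on the coordinates, we find a point of $\mathcal{C}$ that maximizes $\Pi$ to within $\eps/4$ in time $(\ell N)^{O(\ell)}$. Solving \eqref{eq:inner} at this point to accuracy $\eps/4$ gives $y$ with $G(y)\geq1-\eps$.
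\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Start at any unit vector and apply Lemma \ref{lem:halve} $J$ times, with $\rho=2,1,1/2,\dots$. With probability at least $\exp(-O(\ell J+J^2))$ the result is within $2^{1-J}$ of $x_*$.

If $2/\eps\leq\ell+\log(1/\eps)$, take $J=O(\log(2/\eps))$ so that $4^{1-J}\leq\eps/2$. By \eqref{eq:lower} the result then has $k\geq1-\eps/2$. Otherwise take $J=O(\log\ell)$ so that $2^{1-J}\leq\ell^{-b}$, and finish with Lemma \ref{lem:local} at accuracy $\eps/2$. In both cases $J=O(\log\ell)$, so $\exp(O(\ell J))$ independent trials include a successful one with probability at least $2/3$. Abandon any trial that exceeds its time bound, call the oracle with $\delta=\eps/2$ on each output, and keep the best pair $(x,A)$. The total cost is \eqref{eq:gentime}.
\end{proof}

\subsection{The Upper Bound}

In case (i) of Theorem \ref{thm:main} let $\mathcal{A}=\{\Cov_Q[\phi]/(\eta+R(Q\|P))\}$, where $Q$ ranges over all models. In case (ii) let $\mathcal{A}=\{\Cov_Q[\phi]:R(Q\|P)\leq\eta\}$.

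\begin{lemma}\label{lem:verify}
In both cases the hypotheses of Theorem \ref{thm:general} hold with $\ell=O(\log n)$, $a=O(1)$, and a polynomial-time oracle.
\end{lemma}

\begin{proof}
The oracle is the scalar problem. It is a concave maximization over a convex subset of the simplex, combined in case (i) with bisection on the ratio.

\emph{Normalization.} In case (i) put $\lambda_*=K$. In both cases rescale $\phi$ so that $\lambda_*=1$. Let $F_*=F_1(x_*)$, let $Q_*$ be the corresponding measure from Lemma \ref{lem:gibbs}, and set
\begin{align}
z=\phi-E_{Q_*}[\phi]\,,\qquad u=x_*\cdot z\,,\qquad M_j=E_{Q_*}[u^j]\,.
\end{align}
Then $dQ_*=e^{u^2-F_*}dP$, $M_1=0$ and $M_2=F_*+R(Q_*\|P)$. In case (i), Lemma \ref{lem:gibbs} gives $F_*=\eta$, and $T=1$. In case (ii), stationarity in $\lambda$ gives $R(Q_*\|P)=\eta$, and $T=\eta+F_*\in[\eta,1/\kappa]$. In both cases $M_2\geq\eta$ and $Q_*$ is optimal, so $x_*$ is an eigenvector of $\Cov_{Q_*}[\phi]$. By \eqref{eq:compare}, $|z|^2\leq\Delta^2\leq L$ for some $2\leq L=O(\log n)$.

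Lemma \ref{lem:gibbs} gives $\Var_Q[x\cdot\phi]\leq\lambda(F_\lambda(x)+R(Q\|P))$. In either case it follows that, for $t\geq0$,
\begin{align}\label{eq:transfer}
F_\lambda(x)\leq F_*+t\quad\Longrightarrow\quad k(x)\leq\lambda(1+t/\eta)T\,.
\end{align}

\emph{Gaussian perturbations.} Take $\ell\geq(6+6/\eta)L$. Let $h$ and $\sigma$ be as in hypothesis (ii), and put $\delta=\sigma^2L\leq1$, $\lambda=1+2\delta$. In each scenario $h\cdot z$ is Gaussian with some variance $v\leq\delta$, so
\begin{align}
E_h\big[e^{(u+h\cdot z)^2/\lambda}\big]=\Big(\frac{\lambda}{\lambda-2v}\Big)^{1/2}e^{u^2/(\lambda-2v)}\leq e^{\delta+u^2}\,.
\end{align}
Therefore $E_h[\exp F_\lambda(x_*+h)]\leq e^{F_*+\delta}$. By Markov's inequality, $F_\lambda(x_*+h)\leq F_*+2\delta$ with probability at least $1-e^{-\delta}\geq\delta/2\geq\sigma^2$. On this event \eqref{eq:transfer} gives
\begin{align}
k(x_*+h)/T\leq(1+2\delta)(1+2\delta/\eta)\leq1+\ell\sigma^2\,.
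\end{align}

\emph{Holomorphic extension.} For complex $(x,s,c)$ put
\begin{align}
y=x\cdot z-c\,,\qquad Z=E_P\big[e^{sy^2}\big]\,,\qquad\langle\,\cdot\,\rangle=Z^{-1}E_P\big[\,\cdot\;e^{sy^2}\big]\,.
\end{align}
In a ball about $(x_*,1,0)$ whose radius is a small multiple of $1/L$ we have $|sy^2-u^2|\leq1/2$, and hence $|Ze^{-F_*}-1|<2/3$. There $\log Z$, $\langle y\rangle$ and $\langle y^2\rangle$ are holomorphic and of size $O(L)$. Consider the two equations
\begin{align}\label{eq:system}
\langle y\rangle=0\,,\qquad
\eta=\begin{cases}\log Z&\text{in case (i)},\\ s\langle y^2\rangle-\log Z&\text{in case (ii)}.\end{cases}
\end{align}
They hold at $(x_*,1,0)$. At that point the gradients in $(s,c)$ of $\langle y\rangle$, $\log Z$ and $s\langle y^2\rangle-\log Z$ are, respectively,
\begin{align}
(M_3,\,-1-2M_2)\,,\qquad(M_2,\,0)\,,\qquad(\Var_{Q_*}[u^2],\,-2M_3)\,.
\end{align}
In case (i) the Jacobian determinant is $M_2(1+2M_2)\geq\eta$. In case (ii) it is at least $\Var_{Q_*}[u^2]$, because $M_3^2\leq M_2\Var_{Q_*}[u^2]$. To bound this variance, let $U=u^2-F_*$. Then $U\geq-1/\kappa$, $E_{Q_*}[U]=\eta$ and $E_{Q_*}[e^{-U}]=1$, so
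\begin{align}
1-e^{-\eta}=E_{Q_*}[e^{-U}-e^{-\eta}]\leq e^{1/\kappa}\Var_{Q_*}[u^2]^{1/2}\,.
\end{align}
In both cases the inverse Jacobian thus has norm $L^{O(1)}$. Lemma \ref{lem:ift} provides a holomorphic solution $(s(x),c(x))$ of \eqref{eq:system} on a ball of radius $L^{-O(1)}$, which is real for real $x$. For such $x$, Lemma \ref{lem:gibbs} gives $F_{1/s}(x)=\log Z$. In case (i) this means $k(x)=1/s$. In case (ii) the maximizing measure has relative entropy $\eta$, so $k(x)=(\eta+\log Z)/s$. These formulas extend $k$, and $|k|\leq2T$ after shrinking the radius by another factor $L^{O(1)}$.

\emph{Trace of the Hessian.} For $h\perp x_*$ we have $E_{Q_*}[u\,(h\cdot z)]=0$. Hence, as $\theta,h\to0$ with the data fixed,
\begin{align}
F_{1+\theta}(x_*+h)&\leq\log E_P\big[e^{(u+h\cdot z)^2/(1+\theta)}\big]\\
&=F_*-\theta M_2+E_{Q_*}[(1+2u^2)(h\cdot z)^2]+O(\theta^2+|\theta||h|+|h|^3)\,.\notag
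\end{align}
Choose $\theta=\theta(h)\equiv E_{Q_*}[(1+2u^2)(h\cdot z)^2]/M_2$. Then \eqref{eq:transfer} gives $k(x_*+h)/T\leq1+\theta(h)+O(|h|^3)$. The quadratic form $\theta$ has trace at most $L(2+1/\eta)$. By homogeneity the direction $x_*$ contributes $2T$ to $\tr\nabla^2k(x_*)$. Thus $\tr\nabla^2k(x_*)\leq(2+2L(2+1/\eta))T\leq\ell T$.
\end{proof}

\begin{corollary}
Theorem \ref{thm:general} and Lemma \ref{lem:verify} together give part (1) of Theorem \ref{thm:main}.
\end{corollary}

\subsection{The Lower Bound}

Let $\Lambda(s)=-\frac12\log(1-2s)$, which equals $\log E[e^{sg^2}]$ for a standard Gaussian $g$. We hide a formula in a small perturbation of this function.

\begin{lemma}\label{lem:reduction}
Let $\mathcal{I}\subset(0,1/2)$ be a compact interval. From a 3-CNF formula in $N$ variables one can construct, in randomized time $e^{O(d)}$, a symmetric data set in dimension $d=\Theta(N/\log N)$ with $e^{10d}\leq n\leq e^{O(d)}$ points. With probability $1-o(1)$, the functions $\Lambda_x(s)\equiv\log E_P[e^{s(x\cdot\phi)^2}]$ satisfy the following, uniformly in $s\in\mathcal{I}$.
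\begin{enumerate}
\item $\Lambda_x=\Lambda+o(1)$, uniformly over unit vectors $x$.
\item If the formula is satisfiable then $\Lambda_x=\Lambda+O(e^{-3d})$ for some unit $x$.
\item If it is not then $\Lambda_x\leq\Lambda-e^{-d}$ for all unit $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{A polynomial.} Let $b=\lfloor\frac13\log_2N\rfloor$, $q=2^b$ and $d=\lceil N/b\rceil+1$. Note that $q\log d=o(d)$. Divide the variables into $d-1$ groups of size $b$, padding if necessary, and label the assignments of each group by $1,\dots,q$. For a literal $l$, let $i(l)$ be its group and let $J(l)$ be the set of the $q/2$ labels that make it true. We may assume that there are $O(N^3)$ clauses, each with three literals, possibly repeated. Define
\begin{align}
S(x)=\sum_{\text{clauses }C}\ \prod_{l\in C}\ \prod_{j\in J(l)}\big(qd\,x_{i(l)}^2-j|x|^2\big)^2\,.
\end{align}
This polynomial is homogeneous of degree $r=6q$. The absolute values of its coefficients sum to at most $O(N^3)(2qd)^{3q}=e^{o(d)}$.

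If the labels $j_1,\dots,j_{d-1}$ satisfy the formula, put $x_i^2=j_i/(qd)$ for $i<d$ and choose $x_d$ so that $|x|=1$. Then $S(x)=0$. Suppose instead that the formula is unsatisfiable and $|x|=1$. Round each $qd\,x_i^2$ to a nearest label. Some clause is violated, and each of its $3q/2$ squared factors is at least $1/4$. Thus $S(x)\geq2^{-3q}$.

\emph{A perturbed Gaussian.} Let $\gamma$ be the standard Gaussian measure on $\mathbb{R}^d$. Obtain $H$ from $S$ by replacing each monomial $\prod_iy_i^{m_i}$ with the product of Hermite polynomials $\prod_i\mathrm{He}_{m_i}(y_i)$. Then $\int H\,d\gamma=0$. For unit $x$,
\begin{align}
\int e^{t\cdot y-|t|^2/2}e^{s(x\cdot y)^2}\gamma(dy)=e^{\Lambda(s)}\exp\Big(\frac{s(x\cdot t)^2}{1-2s}\Big)\,.
\end{align}
Comparing the terms of degree $r$ in $t$ gives
\begin{align}\label{eq:hermite}
\int(1-2^{-d}H(y))e^{s(x\cdot y)^2}\gamma(dy)=e^{\Lambda(s)}\big(1-2^{-d}m(s)S(x)\big)\,,
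\end{align}
where $m(s)=(r-1)!!\,(2s/(1-2s))^{r/2}$. For large $N$ we have $1\leq m(s)\leq e^{o(d)}$ on $\mathcal{I}$.

Let $B=\{|y|^2\leq Md\}$ for a constant $M$. From $|\mathrm{He}_j(t)|\leq(|t|+j)^j$ we get $|H(y)|\leq e^{o(d)}(|y|+r)^r$. Hence $\sup_B|H|$ and each fixed $L^p(\gamma)$ norm of $H$ are $e^{o(d)}$. In particular, for large $N$ there is a probability measure $\nu$ proportional to $(1-2^{-d}H)1_B\gamma$. The functions $e^{s(x\cdot y)^2}$, $s\in\mathcal{I}$, are uniformly bounded in $L^p(\gamma)$ for some $p>1$, and $\gamma(B^c)\leq2^{d/2}e^{-Md/4}$. By H\"older's inequality we can therefore fix $M$ so that $\int e^{s(x\cdot y)^2}\nu(dy)$ differs from \eqref{eq:hermite} by $O(e^{-3d})$.

\emph{Sampling.} Draw $n/2=\lceil e^{(M+10)d}\rceil$ points from $\nu$ by rejection from $\gamma$, and let $\widehat\nu$ be their empirical measure. Expanding the exponential and using the Euclidean norm on tensors,
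\begin{align}
E\sup_{|x|=1,\,s\in\mathcal{I}}\Big|\int e^{s(x\cdot y)^2}d(\widehat\nu-\nu)\Big|\leq\sum_{j\geq0}\frac{2^{-j}}{j!}E\Big|\int y^{\otimes2j}d(\widehat\nu-\nu)\Big|\leq\frac{e^{Md/2}}{\sqrt{n/2}}\leq e^{-5d}\,.
\end{align}
Round the points to $O(d)$ bits and append their negatives. With probability $1-o(1)$ we obtain, uniformly in $x$ and $s$,
\begin{align}
\Lambda_x(s)=\Lambda(s)+\log\big(1-2^{-d}m(s)S(x)\big)+O(e^{-3d})\,.
\end{align}
The three claims follow, since $2^{-d-3q}\geq2e^{-d}$ for large $N$.
\end{proof}

\begin{proof}[Proof of part (2) of Theorem \ref{thm:main}]
Let $s_K$ solve $\Lambda(s)=\eta$. The function $s\Lambda'(s)-\Lambda(s)$ increases strictly from $0$ to $\infty$, so $(\eta+\Lambda(s))/s$ has a unique minimizer $s_V\in(0,1/2)$. Call the minimum $V_0$. Apply Lemma \ref{lem:reduction} with an interval that contains $s_K$ and $s_V$ in its interior. The data are symmetric, so $F_\lambda(x)=\Lambda_x(1/\lambda)$.

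In case (i), $1/k(x)$ solves $\Lambda_x(s)=\eta$. Each $\Lambda_x$ is increasing, and $\Lambda'$ lies between two positive constants on $\mathcal{I}$. Hence $K\geq1/s_K-O(e^{-3d})$ if the formula is satisfiable, and $K\leq1/s_K-ce^{-d}$ otherwise, for a constant $c>0$.

In case (ii), $k(x)=\inf_\lambda\lambda(\eta+\Lambda_x(1/\lambda))$ by \eqref{eq:scalar}. This objective is convex in $\lambda$. By the first claim of Lemma \ref{lem:reduction}, for large $N$ it is minimized with $1/\lambda\in\mathcal{I}$ for every unit $x$. Hence $V\geq V_0-O(e^{-3d})$ if the formula is satisfiable, and $V\leq V_0-2e^{-d}$ otherwise. Also $\lambda_*\geq2$ and $V\leq V_0+1$, so the hypothesis of case (ii) holds with $\kappa_0=2/(V_0+1)$.

In both cases relative accuracy $1/n\leq e^{-10d}$ decides satisfiability. Since $\log n\cdot\log\log n=O(N)$, an algorithm running in time $n^{o(\log\log n)}\poly(\mathsf{s})$ would do so in time $2^{o(N)}$.
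\end{proof}

\section{Proofs of Theorems \ref{thm:ptas} and \ref{thm:alpha}}

\begin{proof}[Proof of Theorem \ref{thm:ptas}]
Constants $C$ depend only on $f$ and $\eta$. Note that $\chi(n)\log n\geq1$ and $\chi(n)\leq C$. We first show that
\begin{align}\label{eq:two}
\Delta^2\leq C\chi(n)(\log n)V_f\,,\qquad R(Q\|P)+\tfrac12\leq C/\chi(n)\ \text{ whenever }D_f(Q,P)\leq\eta\,.
\end{align}
Let $i,j$ attain the diameter and put $Q_0=P/2+(\delta_i+\delta_j)/4$. Then $D_f(Q_0,P)\leq f(1/2)+2f(n)/n\leq C\chi(n)\log n$. By convexity, $(1-\tau)P+\tau Q_0$ lies in the neighborhood for some $\tau\geq1/(C\chi(n)\log n)$. Its covariance has norm at least $\tau\Delta^2/8$, which proves the first bound. For the second, $W=dQ/dP$ is at most $n$, so
\begin{align}
E_P[W\log W]\leq\log2+E_P\Big[\frac{W+f(W)}{\chi(W)}1_{W\geq2}\Big]\leq\log2+\frac{C_f(1+\eta)}{\chi(n)}\,.
\end{align}

By \eqref{eq:two} we can choose an integer $m\leq C\chi(n)(\log n)/\eps$ with $m\geq4\Delta^2/(\eps V_f)$. In one trial, draw independent $\omega_1,\dots,\omega_m\sim P$ and $g_1,\dots,g_m\sim N(0,1)$, form
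\begin{align}
Y=\frac1m\sum_{j=1}^mg_j\,(\phi(\omega_j)-\phi(1))\,,
\end{align}
and compute the scalar worst-case variance in the direction $Y/|Y|$.

Let $Q$ be optimal in \eqref{eq:V}, let $x$ be a unit vector with $\Cov_Q[\phi]x=V_fx$, and put $u=x\cdot(\phi-E_Q[\phi])$. Consider the alternative law under which the pairs $(\omega_j,g_j)$ are independent, $\omega_j\sim Q$, and $g_j\sim N(u(\omega_j)/\sqrt{V_f},1)$ given $\omega_j$. Under this law
\begin{align}
E[Y]=\sqrt{V_f}\,x\,,\qquad E|Y-\sqrt{V_f}\,x|^2\leq2\Delta^2/m\leq\eps V_f/2\,.
\end{align}
So the event $\mathcal{E}=\{|Y-\sqrt{V_f}\,x|^2\leq\eps V_f\}$ has probability at least $1/2$. On $\mathcal{E}$ we have $(x\cdot Y/|Y|)^2\geq1-\eps$, and the trial returns at least $(1-\eps)V_f$.

The relative entropy of the alternative law with respect to the actual one is $m(R(Q\|P)+1/2)\leq C(\log n)/\eps$. By data processing, the actual probability of $\mathcal{E}$ satisfies
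\begin{align}
\tfrac12\log(1/\Pr(\mathcal{E}))\leq C(\log n)/\eps+\log2\,.
\end{align}
No trial returns more than $V_f$, so the best of $n^{O(1/\eps)}$ trials has the required accuracy.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alpha}]
Let $q=2\alpha/(\alpha-1)>2$. For a random vector $X$ write $\|X\|_{2\to q}=\sup_{|x|=1}\|x\cdot X\|_{L^q}$. The neighborhood consists of the densities $W$ with $\|W\|_{L^\alpha}\leq b\equiv(1+\alpha(\alpha-1)\eta)^{1/\alpha}$. Put $\tau=\min\{1,b-1\}$. For symmetric data,
\begin{align}\label{eq:2q}
\tau\|\phi\|_{2\to q}^2\leq V_{f_\alpha}\leq b\|\phi\|_{2\to q}^2\,.
\end{align}
The upper bound is H\"older's inequality. For the lower bound take $u=x\cdot\phi\not\equiv0$ and $W_0=(|u|/\|u\|_{L^q})^{q-2}$, so that $\|W_0\|_{L^\alpha}=1$. The density $W=\tau W_0+1-\tau E_P[W_0]$ is feasible, and under it $u$ has mean zero and variance at least $\tau\|u\|_{L^q}^2$.

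Given a formula with $N$ clauses, let $M$ be the matrix from Theorem \ref{thm:HM}. Let $g,h$ be independent standard complex Gaussian vectors in $\mathbb{C}^m$, and regard $X=M(g\otimes h)$ as a vector in $\mathbb{R}^{2m^2}$. For a unit vector $x$, let $t_i$ be the squared singular values of $Mx$, viewed as an $m\times m$ matrix. Then $\sum_it_i\leq1$. Conditioning on $h$ gives
\begin{align}\label{eq:exp}
E|x\cdot X|^q=c_q\,E\Big[\Big(\sum_it_i\mathsf{e}_i\Big)^{q/2}\Big]\,,
\end{align}
where the $\mathsf{e}_i$ are independent standard exponential variables and $c_q>0$.

If the formula is satisfiable then $M$ fixes a unit product vector, and $t=(1,0,\dots)$ is attained. Otherwise $|M(v\otimes w)|^2\leq1/2$ for all unit $v,w$, so every $t_i\leq1/2$. The right side of \eqref{eq:exp} is convex and increasing in $t$, so it is then at most its value at $(1/2,1/2,0,\dots)$. By strict convexity this is smaller than its value at $(1,0,\dots)$. Thus the values of $\|X\|_{2\to q}$ in the two cases are separated by constants that depend only on $q$.

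For independent copies $X_1,\dots,X_j$ and $Y=X_1\otimes\dots\otimes X_j$, Minkowski's inequality in $L^{q/2}$ gives $\|Y\|_{2\to q}\leq\|X\|_{2\to q}^j$, and product vectors give equality. A constant $j$ therefore makes the ratio between the two cases as large as we please.

It remains to pass to a finite data set. Let $Y_1,\dots,Y_n$ be independent copies of $Y$. Symmetrization and the contraction principle \cite{LT} give
\begin{align}
E\sup_{|x|=1}\Big|\frac1n\sum_i|x\cdot Y_i|^q-E|x\cdot Y|^q\Big|\leq4q\Big(E\max_i|Y_i|^{2q-2}\Big)^{1/2}\Big(\frac{E|Y|^2}{n}\Big)^{1/2}\leq m^{O(1)}n^{-1/4}\,,
\end{align}
where we used $E\max_i|Y_i|^{2q-2}\leq(nE|Y|^{4q-4})^{1/2}$. Hence $m^{O(1)}$ samples, rounded and joined with their negatives, preserve the gap with high probability. By \eqref{eq:2q}, a polynomial-time constant-factor approximation of $V_{f_\alpha}$ would decide satisfiability in time $\exp(\sqrt N(\log N)^{O(1)})$, contrary to ETH.
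\end{proof}

\appendix

\section{Results from Complexity Theory}

We state the two results on algorithms and reductions that were used above.

\begin{theorem}[Renegar \cite{Renegar}]\label{thm:renegar}
Consider $j$ polynomial inequalities of degree at most $N\geq2$ in $p$ real variables, with integer coefficients of at most $B$ bits. Whether they have a common solution can be decided in time $(jN)^{O(p)}\poly(B)$.
\end{theorem}

The second is the two-prover protocol for 3-SAT of Harrow and Montanaro, which builds on \cite{ABDFS}. We state it in terms of its acceptance operator; see also \cite{BBHKSZ}.

\begin{theorem}[Harrow and Montanaro \cite{HM}]\label{thm:HM}
To a 3-CNF formula with $N$ clauses one can associate a Hermitian matrix $0\preceq M\preceq I$ on $\mathbb{C}^m\otimes\mathbb{C}^m$, where $m=\exp(\sqrt N(\log N)^{O(1)})$, computable to inverse polynomial accuracy in time $\poly(m)$. The maximum of $\langle v\otimes w,M(v\otimes w)\rangle$ over unit vectors $v,w$ equals $1$ if the formula is satisfiable, and is at most $1/2$ otherwise.
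\end{theorem}

\section{Holomorphic Functions}\label{app:hol}

All norms here are Euclidean, and no constant depends on the dimension. Suppose a holomorphic map is bounded by $M$ on a ball of radius $r$. The Cauchy estimates on complex lines, together with polarization, bound its $j$th derivative by $C_jMr^{-j}$ on the concentric ball of radius $r/2$. On that smaller ball, the term of degree $j$ in its Taylor series at the center is bounded by $2^{-j}M$. We also need the following quantitative form of the implicit function theorem.

\begin{lemma}\label{lem:ift}
There is an absolute constant $C$ with the following property. Let $M\geq2$ and suppose:
\begin{enumerate}[label=\roman*.]
\item $\Phi(\xi,\zeta)\in\mathbb{C}^q$ is holomorphic, with $|\Phi|\leq M$, for $\xi\in\mathbb{C}^p$ and $\zeta\in\mathbb{C}^q$ of norm less than $1/M$.
\item $\Phi(0,0)=0$, and $J=\partial_\zeta\Phi(0,0)$ is invertible with $\|J^{-1}\|\leq M$.
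\end{enumerate}
Then for every $0<\tau\leq M^{-C}$ there is a holomorphic map $\zeta(\xi)$ on $|\xi|<\tau M^{-C}$ with $\zeta(0)=0$, $|\zeta(\xi)|\leq\tau$ and $\Phi(\xi,\zeta(\xi))=0$. If $\Phi$ is real at real points then so is $\zeta$.
\end{lemma}

\begin{proof}
Let $\Theta_\xi(\zeta)=\zeta-J^{-1}\Phi(\xi,\zeta)$. For $|\xi|,|\zeta|\leq1/(4M)$ the Cauchy estimates give
\begin{align}
\|\partial_\zeta\Theta_\xi(\zeta)\|\leq M^{O(1)}(|\xi|+|\zeta|)\,,\qquad|\Theta_\xi(0)|\leq M^{O(1)}|\xi|\,.
\end{align}
For large $C$ and $|\xi|<\tau M^{-C}$, the map $\Theta_\xi$ is therefore a $\frac12$-contraction of the ball $|\zeta|\leq\tau$ into itself. Its iterates starting from $0$ are holomorphic in $\xi$, vanish at $\xi=0$, and are real at real points if $\Phi$ is. They converge uniformly to the required solution.
\end{proof}

\end{document}
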